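# Estimating the Betti Numbers of Decision Boundaries with the Fewest Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Betti numbers of a decision boundary are used to measure the difficulty of a classification problem and to select models. Existing active learning methods obtain them by labeling the whole boundary. We determine how many labels are needed. Suppose that the boundary lies in $[0,1]^d$, has reach at least $\tau$, and is covered by $N$ balls of radius $\tau$. Put $V=\tau^{-d}$. Estimating the number of components to within $\varepsilon N$ takes $\Theta(\min\{V,V/(N\varepsilon^2)\})$ labels, and the same holds for every Betti number when $d\le3$. For $d\ge4$, each of $\beta_1,\dots,\beta_{d-2}$ costs an additional $\Theta(\min\{N,\varepsilon^{-d}\})$ labels. For persistent $\beta_1$, this term already appears when $d=3$. The bounds match up to constants over every field of positive characteristic, including $\mathbb Z_2$, and up to a subpolynomial factor in characteristic zero. The upper bound comes from a multilevel exploration of the labeled Čech complex. The lower bound builds a secret sharing scheme into the homology of a hypersurface.

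## 1 Introduction

Choosing a model for a new task is easier when the complexity of the task can be measured beforehand. One such measure is the homology of the decision boundary. Ramamurthy, Varshney and Mody [2] showed how to compute it from labeled data and used it for model selection. Since labels are often the scarce resource, Li, Dasarathy, Ramamurthy and Berisha [1] proposed to collect them actively, using the $S^2$ algorithm [3]. Their method labels the data along the entire boundary, so its cost grows at least linearly in the covering number of the boundary. Their experiments track how $\beta_1$ and its persistent version are approximated as the label budget grows. Their theory covers only exact recovery and gives no lower bound.

In this paper, we find the whole trade-off between labels and accuracy. Betti numbers can be approximated without visiting most of the boundary, but the price depends sharply on which one is wanted. Consider boundaries that may occupy a constant fraction of the cube, so that $N\asymp V$. Components can be counted to within $\varepsilon N$ from $O(\varepsilon^{-2})$ labels in every dimension. Loops require $\Theta(\varepsilon^{-d})$ labels once $d\ge4$, until this reaches the cost of labeling everything.

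Earlier work on homology inference concerns exact recovery from passive samples [4, 5, 6]. The closest results on approximation come from sublinear algorithms. Chazelle, Rubinfeld and Trevisan [7] count components by a randomly truncated search, a device that we reuse. Elek [8] proved that the normalized real Betti numbers of bounded-degree complexes can be estimated with a number of queries independent of their size, without giving a rate. He also noted that the Euler characteristic gives a shortcut for surfaces that is missing in higher dimensions. The local partitioning method of [9], applied to cubes, would give $O(\varepsilon^{-d-2})$ labels when $N\asymp V$. Estimation for large clique complexes, as in [10], is a different regime. Reductions from matrix rank to homology were used by Edelsbrunner and Parsa [11], and for persistence by Kolbe and Mayr [12], to study running time. We know of no earlier tight query bound for the middle Betti numbers of Euclidean sets.

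The paper makes three contributions.

- We give an active algorithm that estimates any Betti number under the overlap condition of [1]. It combines random grids with multilevel Monte Carlo [13].
- We prove matching lower bounds against all adaptive randomized algorithms, even with noiseless labels and arbitrary query points. The construction borrows codes with a multiplication property from secret sharing [14, 15], and parity masking from private circuits [16].
- We show that in $\mathbb R^3$ persistent homology needs strictly more labels than homology.

## 2 Preliminaries

We fix a dimension $d\ge2$, a coefficient field $\mathbb F$ and a number $0\le\alpha<3-\sqrt8$. The positive constants $c,C$, and those implicit in asymptotic notation, depend only on $d$, $\alpha$ and the characteristic of $\mathbb F$. We write $[n]=\{1,\dots,n\}$.

### 2.1 The Decision Boundary Manifold and Labels

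The feature space is $[0,1]^d$. The Bayes classifier predicts 1 on a compact $d$-dimensional submanifold $K\subseteq[\tau,1-\tau]^d$. The decision boundary $\mathcal M=\partial K$ need not be connected.

**Assumption 1.** $\mathcal M$ is a $C^2$ hypersurface of reach at least $\tau$, that is, of condition number at most $1/\tau$.

**Assumption 2.** The label of $x$ is $\mathbf 1_K(x)$ whenever $\operatorname{dist}(x,\mathcal M)>w:=\alpha\tau$. All other labels are fixed but arbitrary.

**Assumption 3.** $\mathcal M$ can be covered by $N$ balls of radius $\tau$.

Let $V=\tau^{-d}$ and $\beta_k=\dim H_k(\,\cdot\,;\mathbb F)$. A learner knows the parameters and adaptively queries the labels of points of its choice. The *query complexity* $Q_k(\tau,N,\varepsilon)$ is the smallest budget with which a randomized learner estimates $\beta_k(\mathcal M)$ to within $\varepsilon N$, with probability at least $2/3$, on every instance satisfying the assumptions. The normalization is natural because $\beta_k(\mathcal M)=O(N)$, as the next lemma implies.

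### 2.2 The Labeled Čech Complex

Divide the cube into congruent cubical cells of diameter $h$, where $c\tau\le h\le(3-\sqrt8-\alpha)\tau/4$. Let $\mathcal D$ contain one point from each cell, so that $|\mathcal D|=\Theta(V)$. Our algorithm queries only points of $\mathcal D$. It therefore runs on any unlabeled pool that meets every cell.

**Definition 1** ([1, 2]). Let $S$ be the set of points of $\mathcal D$ that have label 0 and lie within $2h$ of a point of $\mathcal D$ with label 1. The *labeled Čech complex* $\mathcal K_s$ is the nerve of the closed balls of radius $s$ centered on $S$.

Put $r=w+3h$ and $\rho=(\tau+r)/2$.

**Lemma 1.** *The Hausdorff distance between $S$ and $\mathcal M$ is at most $r$. Moreover, $|S|\le CN$ and $\mathcal K_\rho$ is homotopy equivalent to $\mathcal M$.*

*Proof.* If two points within $2h$ of each other have different labels, then one is within $w$ of $\mathcal M$ or the segment between them crosses $\mathcal M$. So $S$ lies within $w+2h$ of $\mathcal M$. With Assumption 3 this gives $|S|\le CN$.

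For $p\in\mathcal M$, take the normal segment centered at $p$ with half-length $w+2h$. Its points are all within $h$ of $\mathcal D$. Points within $h$ of its two ends carry correct, and hence opposite, labels. By connectedness, some point of the segment is within $h$ of points of $\mathcal D$ with both labels. Thus $\operatorname{dist}(p,S)\le r$.

If a sample is within Hausdorff distance $r\le(3-\sqrt8)\tau$ of a set of reach at least $\tau$, then its union of balls of radius $(\tau+r)/2$ deformation retracts onto that set [5, Proposition 5]; see also [4]. The nerve theorem finishes the proof. ∎

For $s=O(\tau)$, the complex $\mathcal K_s$ has bounded degree. Testing whether $x\in S$ and listing the simplices that contain $x$ takes $O(1)$ labels.

## 3 Active Learning for Estimating Betti Numbers

### 3.1 The Active Learning Algorithm

Fix $\rho\le s=O(\tau)$. For $P\subseteq S$, let
$$b(P)=\operatorname{rank}\big(H_k(\mathcal K_\rho[P])\to H_k(\mathcal K_s[P])\big),$$
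where brackets denote induced subcomplexes. Then $b(S)$ is a persistent Betti number, and it equals $\beta_k(\mathcal M)$ when $s=\rho$. Here and in Appendix A, the unit of length is $2s$, so all edges have length at most 1. We describe the algorithm for $d\ge3$. Let $J=\lceil\log_2(C/\varepsilon)\rceil$.

**Partition phase:** Draw independent cubical grids $\Gamma_0,\dots,\Gamma_J$, where $\Gamma_j$ has side $2^j$, a uniformly random rotation and a uniformly random shift. Delete from $\mathcal K_s$ the edges cut by any of $\Gamma_j,\dots,\Gamma_J$. The vertex sets of the remaining components are the *pieces of level $j$*. For such a piece, define
$$\Delta_j(P)=b(P)-\sum_{P'\subseteq P\text{ of level }j-1}b(P')\quad(j\ge1),\qquad \Delta_0(P)=b(P).$$
This phase uses no labels, since pieces are discovered only when they are explored.

**Label query phase:** Draw $x$ uniformly from $\mathcal D$. If $x\notin S$, set $Y=0$. Otherwise, for each $0\le j\le J$, draw $\xi_j$ uniformly from $[0,1]$ and explore the level-$j$ piece $P$ containing $x$ by breadth-first search. Expand the $i$-th vertex only if
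$$\xi_j\le\pi_j(i):=\min\{1,\;2^{-j}\,2^{(J-j)/2}\,i^{-1/d}\},$$
and abandon the search otherwise. If the search finishes, set $Y_j=\Delta_j(P)/(|P|\,\pi_j(|P|))$. If it does not, set $Y_j=0$. Let $Y=\sum_jY_j$.

**Homology estimation phase:** Repeat both phases independently $\lceil CV/(N\varepsilon^2)\rceil$ times, never requesting the same label twice. Output $|\mathcal D|$ times the mean of $Y$.

Appendix A gives a cheaper choice of $Y$ for the cases in Theorem 1(a).

### 3.2 Query Complexity

The results below hold for $N_0\le N\le V$ and $0<\varepsilon\le\varepsilon_0$, where $N_0$ and $\varepsilon_0$ are constants. Write
$$T=\min\Big\{V,\frac{V}{N\varepsilon^2}\Big\},\qquad Z=\min\{N,\varepsilon^{-d}\}.$$

**Theorem 1.** *Let $0\le k\le d-1$.*

*(a) If $k\in\{0,d-1\}$ or $d=3$, then $Q_k=\Theta(T)$.*

*(b) Otherwise $d\ge4$ and $1\le k\le d-2$. If $\mathbb F$ has positive characteristic, then*
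$$Q_k=\Theta(T+Z).$$
*In characteristic zero, $c\,(T+Ze^{-C\sqrt{\log Z}})\le Q_k\le C\,(T+Z)$.*

**Theorem 2.** *Let $d=3$. There is a constant $A\ge1$ such that the query complexity of estimating the rank of $H_1(\mathcal K_\rho)\to H_1(\mathcal K_{A\tau})$ to within $\varepsilon N$ satisfies the bounds of Theorem 1(b), with $Z=\min\{N,\varepsilon^{-3}\}$.*

All of these lower bounds hold with noiseless labels. For comparison, passive learning gains little from the permitted error.

**Proposition 1.** *In the setting of Theorem 1(b) or Theorem 2, a learner that sees the labels of independent uniform points needs at least $cVN^{-C\varepsilon}$ of them.*

**Remark 1.** For fixed $\varepsilon$, the active learner uses $O(V/N)$ labels. When $N\asymp V$ this is a constant, whereas the method of [1] uses at least order $N$ labels on a boundary with covering number $N$.

**Remark 2.** Take $\varepsilon=N^{-1/d}$ in Theorem 1(b). Over $\mathbb Z_2$, estimating $\beta_1$ even to within $N^{1-1/d}$ needs $\Omega(N)$ labels, which is a constant fraction of the boundary. For $\beta_0$ and $N\asymp V$, this happens only when the error falls to order $N^{1/2}$.

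**Remark 3.** The lower bounds already apply to choosing between two values of the Betti number that are announced in advance. They therefore limit model selection by Betti numbers even when there are only two candidates.

The proofs are in the appendices. Here we explain where the exponent $d$ comes from.

Cutting along a grid of side $\ell$ changes a Betti number by $O(1/\ell)$ per vertex on average. With random rotations, the correction at scale $\ell$ behaves like a variable with second moment $\ell^{-2}$ and cost $\ell^d$. The largest scale needed is $\ell\asymp1/\varepsilon$, and only a constant number of full cubes must be explored at that scale.

For the lower bound, we encode a linear system in the homology of a hypersurface in a cube of side $\ell$. The system computes the kernel of $G\operatorname{diag}(z-y)G^{\mathsf T}$, where $y$ is public and $z$ has $\ell^{d-1}$ hidden coordinates. This matrix is either zero or of rank $\Omega(\ell^{d-1})$. For a suitable code $G$, the two cases look alike until a constant fraction of $z$ is known. Each coordinate is in turn split into shares along a line of length $\ell$. An error of relative size $1/\ell$ thus survives $\Omega(\ell^d)$ queries.

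## 4 Conclusions

We determined the query complexity of approximating each Betti number of a decision boundary, as a function of the reach, the covering number and the accuracy. The middle Betti numbers cost more than the others from dimension four onward, and persistent $\beta_1$ does so in dimension three. We have not removed the factor $e^{C\sqrt{\log Z}}$ in characteristic zero, and we have not optimized the dependence of the constants on $d$.

## Broader Impact

This work is theoretical. It indicates which topological summaries can be expected to be reliable under a small labeling budget. It also shows that, in low dimension, limiting the number of queries to a classifier does not conceal its coarse topology.

## Appendices

Appendix A proves the upper bounds. Appendix B constructs the linear systems, and Appendix C turns them into decision boundaries. Appendix D deduces the lower bounds.

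## A The Query Complexity Proof for the Active Learning Algorithm

**Lemma A.1.** *Suppose that for each $x\in S$ we can sample a variable $Y(x)$ with $\mathbb EY(x)^2\le C$, using at most $\lambda$ labels in expectation. Suppose also that $|\sum_{x\in S}\mathbb EY(x)-b(S)|\le\varepsilon N/2$, and that all queried points are within $O(\tau)$ of $S$. Then $O(T+\min\{N,\lambda\varepsilon^{-2}\})$ labels suffice.*

*Proof.* Run the estimation phase with $n=\lceil C'V/(N\varepsilon^2)\rceil$ repetitions. The output has variance at most $C|\mathcal D||S|/n$, which is at most $(\varepsilon N)^2/100$ for large $C'$. By Chebyshev's inequality, its error exceeds $\varepsilon N$ with probability at most $1/25$.

Testing membership in $S$ takes $O(\min\{V,n\})=O(T)$ distinct labels. The explorations take $O(|S|)$ distinct labels in any case, and $O(\lambda n|S|/|\mathcal D|)=O(\lambda\varepsilon^{-2})$ in expectation. Stopping at ten times the bound on the expected cost adds at most $1/10$ to the failure probability. ∎

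**Upper bound in Theorem 1(a).** For $\beta_0$, explore the component $P$ of $x$ in $\mathcal K_\rho$, expanding the $i$-th vertex only if a uniform $\xi\in[0,1]$ is at most $i^{-3/2}$. Set $Y(x)=|P|^{1/2}$ if the search finishes, and $Y(x)=0$ otherwise. Then $\mathbb EY(x)=1/|P|$ and $\mathbb EY(x)^2\le1$. The expected cost is $O(\sum_i i^{-3/2})=O(1)$.

Poincaré duality gives $\beta_{d-1}=\beta_0$. For $d=3$ we have $\beta_1=2\beta_0-\chi$, and
$$\chi=\sum_{x\in S}\ \sum_{x\in\sigma\in\mathcal K_\rho}\frac{(-1)^{\dim\sigma}}{|\sigma|}.$$
Each inner sum is bounded and costs $O(1)$ labels. Lemma A.1 applies with $\lambda=O(1)$, and $\min\{N,\varepsilon^{-2}\}\le T$. ∎

Now let $d\ge3$. The function $b$ is additive over components of $\mathcal K_s$. It equals $\dim(\mathsf Z+\mathsf B)-\dim\mathsf B$, where $\mathsf Z$ is the cycle space of the smaller complex and $\mathsf B$ is the boundary space of the larger one. Deleting one simplex from either complex therefore changes it by at most one. Since degrees are bounded, $b(P)\le C|P|$, and every partition of $P$ into parts $P_i$ satisfies
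$$\Big|b(P)-\sum_ib(P_i)\Big|\le C\,\#\{\text{vertices with a neighbor in another part}\}.\tag{A.1}$$

**Lemma A.2.** *Condition on $\Gamma_j,\dots,\Gamma_J$. Every piece $P$ of level $j$ satisfies $\mathbb E\Delta_j(P)^2\le C2^{-j}|P|^{2-1/d}$.*

*Proof.* For $j=0$ we have $|P|\le C$, so let $j\ge1$. By (A.1), $|\Delta_j(P)|$ is at most $C$ times the number of vertices of $P$ within distance 1 of a wall of $\Gamma_{j-1}$. This grid is independent of $P$. We claim that two vertices $u,v\in P$ are both this close to walls with probability at most
$$C2^{-j}/(1+\|u-v\|).$$
Note that $\|u-v\|\le\sqrt d\,2^j$. For walls of two different directions, the shifts are independent and the probability is $O(4^{-j})$, which suffices.

Consider walls with the same unit normal $e$. Given the rotation, $u$ is close to such a wall with probability $O(2^{-j})$. For $v$ to be close as well, $\langle u-v,e\rangle$ must be within 2 of one of $O(1)$ multiples of $2^{j-1}$. A coordinate of a uniform unit vector has bounded density when $d\ge3$. So this event has probability at most $C/(1+\|u-v\|)$, and the claim follows.

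A ball of radius $R\ge1$ contains $O(R^d)$ vertices. Hence
$$\sum_{v\in P}\frac1{1+\|u-v\|}\le C\sum_{i\le|P|}i^{-1/d}\le C|P|^{1-1/d}.$$
Summing over $u$ proves the lemma. ∎

**Upper bounds in Theorems 1(b) and 2.** A search of $P$ finishes with probability $\pi_j(|P|)$. Given $x$ and the grids, $Y_j$ therefore has mean $\Delta_j(P)/|P|$. The sum over $x$ and $j$ telescopes:
$$\sum_{x\in S}\mathbb EY(x)=\mathbb E\sum_{P\text{ of level }J}b(P).$$
By (A.1), this differs from $b(S)$ by at most $C|S|2^{-J}\le\varepsilon N/2$.

By Lemma A.2,
$$\mathbb EY_j^2\le C\,\mathbb E\,\frac{2^{-j}|P|^{-1/d}}{\pi_j(|P|)}\le C\max\{2^{-j},2^{-(J-j)/2}\}.$$
Minkowski's inequality now gives $\mathbb EY(x)^2\le C$.

A piece of level $j$ has $O(2^{jd})$ vertices. The expected number of expansions is thus at most
$$\sum_{j=0}^J\ \sum_{i\le C2^{jd}}\pi_j(i)\le C\sum_{j=0}^J2^{j(d-2)+(J-j)/2}\le C2^{J(d-2)}.$$
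Lemma A.1 with $\lambda=O(\varepsilon^{2-d})$ gives $O(T+Z)$. ∎

## B Local Linear Systems with a Hidden Dimension

**Definition B.1.** A *gated system of load $g$* on $[\Lambda]^d$ consists of variables and homogeneous linear equations over $\mathbb F$, with coefficients in $\{0,\pm1\}$. Each is placed at a site of $[\Lambda]^d$, with at most $g$ variables and $g$ equations per site. An equation involves only variables at sites within $\ell_\infty$-distance 1.

Certain disjoint pairs $(v,v')$ of variables are *gates*. Each gate is controlled by one bit of a string $\omega$, and a bit may control several gates. If the bit is 0, then $v$ is *switched off*, meaning forced to be zero. If it is 1, then $v'$ is switched off. We write $\dim(\omega)$ for the dimension of the solution space.

The number of switched-off variables does not depend on $\omega$. A gate with the equation $x=v+v'$ computes $v=\omega_jx$. Hence the controlled swap
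$$(x_0,x_1)\mapsto\big(x_0+\omega_j(x_1-x_0),\;x_1-\omega_j(x_1-x_0)\big)$$
has bounded load. If $(x,0)$ passes through $\ell$ swaps on consecutive sites, its second coordinate becomes
$$(\omega_1\oplus\dots\oplus\omega_\ell)\,x.\tag{B.1}$$

**Lemma B.1.** *There is a constant $g_0=g_0(d)$ such that any system of load $g$ on $[\Lambda]^d$ can be replaced by one of load $g_0$ on $[g\Lambda]^d$ with the same function $\dim(\omega)$.*

*Proof.* Replace each site by a block with internal coordinates in $[g]^d$. Number the variables, and separately the equations, at each old site.

For variable number $i$, consider the new sites in its own and the neighboring blocks that have some internal coordinate equal to $i$. These sites form a connected set. Put a copy of the variable at each of them and equate adjacent copies. If the variable belongs to a gate, let the gate act on one copy.

For equation number $j$, accumulate its left side along the sites $(i,j,\dots,j)$, $i\in[g]$, of its block. At the $i$-th site, add the terms whose variables have number $i$. Set the final sum to zero.

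Each new site holds at most $d3^d$ copies and one partial sum, and correspondingly boundedly many equations. The solution spaces are isomorphic. ∎

From here on, $\eta(\ell)$ denotes a constant in positive characteristic and $\exp(C\sqrt{\log\ell})$ in characteristic zero. The constant may increase from line to line.

**Lemma B.2.** *Let $R$ be a suitable finite field of the same characteristic as $\mathbb F$, or $R=\mathbb Z$ in characteristic zero. There is an increasing sequence of lengths $\ell$, with consecutive ratios at most $\eta=\eta(\ell)$, and for each length a matrix $G_0$ over $R$ with $\ell$ columns and at most $\ell$ rows, with the following property. Put*
$$G=G_0^{\otimes(d-1)},\qquad n=\ell^{d-1},\qquad H(z)=G\operatorname{diag}(z)G^{\mathsf T}.$$
*There is a matrix $E$ of rank at least $n/\eta$ such that, for every set $I$ of fewer than $n/\eta$ coordinates, some $u_I\in R^n$ vanishes on $I$ and satisfies $H(u_I)=E$. If $R=\mathbb Z$, the entries of $G_0$ and of all $u_I$ are bounded in absolute value by an integer $U$ with $\log U\le\eta$.*

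*Proof.* **Characteristic $p$.** Put $m=p^3$ and $R=\mathbb F_{m^2}$. For every $i\ge1$, the tower of Garcia and Stichtenoth [17] provides a curve over $R$ of genus at most $m^i$ with at least $(m-1)m^i$ rational points. Choose one such point $P$. Evaluate the Riemann–Roch space $L(2m^iP)$ at $\ell=6m^i$ other rational points, and let $G_0$ be a generator matrix of this code.

By Riemann's inequality, $G_0$ has rank at least $\ell/6$. Coordinatewise products of its rows lie in the code given by $L(4m^iP)$, whose minimum distance is at least $\ell/3$. Products of rows of $G$ therefore lie in a tensor code $\mathcal C$ of minimum distance at least $n/3^{d-1}$.

Choose a set $I_0$ of columns forming an invertible square submatrix of $G$. Then $E=H(\mathbf 1_{I_0})$ is invertible, and its rank is at least $n/6^{d-1}$. If $|I|<n/3^{d-1}$, a word $f\in\mathcal C$ is determined by its coordinates outside $I$. The functional $f\mapsto\langle\mathbf 1_{I_0},f\rangle$ on $\mathcal C$ can thus be written as $\langle u_I,f\rangle$ with $u_I$ vanishing on $I$. Applying it to products of rows gives $H(u_I)=E$.

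**Characteristic zero.** For $i\ge1$, put $m=4^i$, $\ell=m^i$ and $t=i(d-1)$. Let $G_0$ be the $i$-th tensor power of the matrix $(x^a)$, where $0\le a<m/4$ and $x\in[m]$. The columns of $G$ are indexed by $[m]^t$. The matrix $E=(m!)^tGG^{\mathsf T}$ has rank $n/4^t$.

We claim that if $I\subseteq[m]^t$ and $|I|<(m/2)^t$, then some integer vector $u$ vanishes on $I$, has $\|u\|_\infty\le m^{2mt}$, and satisfies
$$\sum_xu(x)f(x)=(m!)^t\sum_xf(x)$$
for all polynomials $f$ of degree less than $m/2$ in each variable.

We use induction on $t$, the case $t=0$ being trivial. Slice $[m]^t$ by the last coordinate. There is a set $F$ of $m/2$ slices, each containing fewer than $(m/2)^{t-1}$ points of $I$. Let $u_a$ be the vector given by induction on slice $a\in F$, and put
$$w_a=m!\sum_{x\in[m]}\ \prod_{a'\in F\setminus\{a\}}\frac{x-a'}{a-a'}.$$
The denominator divides $(a-1)!\,(m-a)!$, and hence $m!$. So $w_a$ is an integer, and $|w_a|\le m^{2m}$. By Lagrange interpolation, the vector equal to $w_au_a$ on each slice $a\in F$, and zero elsewhere, proves the claim.

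Products of rows of $G$ are polynomials of this kind, so $H(u)=E$. All the stated bounds follow from $i=\Theta(\sqrt{\log\ell})$. ∎

**Proposition B.1.** *For all sufficiently large $\Lambda$, there is a joint distribution of a fair bit $\theta$, a gated system of load $g_0$ on $[\Lambda]^d$, and a string $\omega$, such that:*

*(a) $\dim(\omega)=D_\theta$, where $D_0$ and $D_1$ are nonrandom and $D_0-D_1\ge\Lambda^{d-1}/\eta(\Lambda)$;*

*(b) an algorithm that is given the system and adaptively reads at most $\Lambda^d/\eta(\Lambda)$ bits of $\omega$ guesses $\theta$ with probability at most $0.55$.*

*Proof.* **The distribution.** Take a length $\ell$ from Lemma B.2. In positive characteristic, let $\Omega=R$ and $B=|R|$, and describe an element of $\Omega$ by $B$ indicator digits. In characteristic zero, let $B=\lceil\log_2(20nU)\rceil$ and $\Omega=\{0,\dots,2^B-1\}$, and use binary digits. In both cases $B\le\eta$, and each element is a fixed $R$-linear combination of its digits.

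Draw $z$ uniformly from $\Omega^n$, independently of $\theta$. Write each digit of each coordinate as the parity of $\ell$ bits, uniform subject to this constraint. These bits form $\omega$. Set
$$W=H(z)-\theta E.$$
Choose a solution $y\in R^n$ of $H(y)=W$ as a function of $W$ alone. One exists because $z-\theta u_\emptyset$ is a solution. Over $\mathbb Z$, choose one of least sup norm, so that $\|y\|_\infty\le2^{B+1}$.

**The system.** Start with an array $x$ of free variables, indexed by the rows of $G$ and placed on a horizontal layer of the grid. We compute $G\operatorname{diag}(z-y)G^{\mathsf T}x$ while moving along the last axis, and then equate the result to zero.

Multiplication by $G$ or $G^{\mathsf T}$ consists of $d-1$ multiplications by $G_0$ or $G_0^{\mathsf T}$, one along each horizontal axis. Each uses $O(\ell)$ layers. In every vertical plane along that axis, input $j$ is copied up to height $j$ and then across the row at that height. The partial sums for output $i$ run up column $i$.

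Multiplication by $\operatorname{diag}(z-y)$ also uses $O(\ell)$ layers. On each vertical line, $B$ chains of the form (B.1) multiply the entry by the digits of the corresponding coordinate of $z$. A linear combination at the end of the line completes the product.

Over $\mathbb Z$, multiplication by a constant with $O(B)$ digits uses $O(B)$ auxiliary variables, by repeated doubling. Over the finite field $R$, we replace each variable by its coordinates over $\mathbb F_p$. Multiplication by a constant is then a bounded number of copies and additions. Extending scalars from the prime field to $\mathbb F$ preserves dimensions.

We obtain a gated system of load $O(B^2)$ on $[C\ell]^d$ that depends only on $W$. Apply Lemma B.1, and take the largest $\ell$ for which the result fits in $[\Lambda]^d$. Then $\ell\ge\Lambda/\eta(\Lambda)$. All variables are determined by $x$, so the solution space is the kernel of $H(z-y)=\theta E$. This proves (a).

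**Secrecy.** The first $\ell-1$ bits read from a parity group are uniform and independent of all else seen. A reader of fewer than $\ell n/\eta$ bits can therefore be simulated by an algorithm that knows $W$ and reads fewer than $n/\eta$ coordinates of $z$. Fix the randomness of that algorithm.

A transcript consists of $W$, the set $I$ of coordinates read, and their values $a$. Under hypothesis $\theta$, it is produced exactly by the vectors in
$$\mathcal A_\theta=\{z\in\Omega^n:\ H(z)=W+\theta E,\ z|_I=a\}.$$
Let $\Omega_\circ=\Omega$ in positive characteristic, and $\Omega_\circ=\{U,\dots,2^B-1-U\}$ otherwise. Translation by $u_I$ injects $\mathcal A_0\cap\Omega_\circ^n$ into $\mathcal A_1$. Summing over transcripts, the total variation distance between the two transcript distributions is at most $\mathbb P(z\notin\Omega_\circ^n)\le1/10$. This proves (b). ∎

## C From Linear Systems to Decision Boundaries

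We first need to smooth a polyhedron locally, with uniform reach. The construction follows the idea of Durfee's neighborhoods [18]. A family of sets is *periodic* if it consists of finitely many orbits under translation by $10\mathbb Z^d$.

**Lemma C.1.** *Let $\mathcal P$ be a periodic family of compact convex polytopes, and let $\delta>0$. There is $c_0>0$ such that every finite subfamily, with union $X$, determines a compact region $K\supseteq X$ with these properties:*

- *$K$ lies within distance $\delta$ of $X$, and $X\hookrightarrow K$ is a homology isomorphism;*
- *$\partial K$ is a $C^2$ hypersurface of reach at least $c_0$;*
- *whether $x\in K$ depends only on the members of the subfamily within a bounded distance of $x$.*

*Proof.* Write each $\sigma\in\mathcal P$, periodically, as $\{x:\lambda_i(x)\le0\text{ for all }i\}$ with affine functions $\lambda_i$. Put
$$\varphi_\sigma=1-\Big(1-\sum_i(\lambda_i)_+^3\Big)_+^3.$$
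This function is $C^2$ and semialgebraic, with values in $[0,1]$. It vanishes exactly on $\sigma$ and equals 1 outside a bounded set. Let $f$ be the product of the $\varphi_\sigma$ over the subfamily. Its Hessian is bounded by a constant $C_1$ independent of the subfamily.

Near any period cube, $f$ is a translate of one of finitely many semialgebraic functions, each with finitely many critical values. So there is $t\in(0,1)$, independent of the subfamily, such that $(0,t]$ contains no critical value. By compactness, we may also assume that $K=\{f\le t\}$ is within $\delta$ of $X$, and that $\|\nabla f\|\ge c_1>0$ on $\partial K$.

For $p,q\in\partial K$, Taylor's formula shows that the distance from $q$ to the tangent plane at $p$ is at most $C_1\|p-q\|^2/(2c_1)$. By Federer's criterion [19, Theorem 4.18], the reach is at least $c_1/C_1$.

The gradient flow retracts $K$ onto $\{f\le t'\}$ for each $t'\in(0,t]$. These compact sets decrease to the polyhedron $X$. Continuity of Čech cohomology gives the homology isomorphism. ∎

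In the next proposition, $b$ denotes $\beta_k(\partial K)$ in the setting of Theorem 1(b), where we put $A=1$. In the setting of Theorem 2, it denotes the persistent Betti number for the noiseless labels $\mathbf 1_K$.

**Proposition C.1.** *There are constants $A$ and $L$ such that every gated system of load $g_0$ on $[\Lambda]^d$ determines regions $K_\omega$ with the following properties.*

*(a) $\partial K_\omega$ is $C^2$ with reach at least $\tau$. The regions lie in a fixed cube of side $L\Lambda\tau$, at distance at least $(A+1)\tau$ from its boundary.*

*(b) Wherever this cube is placed, $b=b_0+\nu\dim(\omega)$. Here $b_0$ depends only on the system, and $\nu\in\{-1,1,2\}$ is fixed.*

*(c) A gate affects labels only within distance $C\tau$ of the rescaled sites of its variables. In particular, each label depends on $O(1)$ bits.*

### C.1 Betti Numbers in Dimension at Least Four

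*Proof of Proposition C.1 for Theorem 1(b).* Put $m=\max\{k,2\}$, so that $2\le m\le d-2$. Let $a_{ev}$ be the coefficient of variable $v$ in equation $e$, and discard equations with no variables.

**An abstract complex.** For each $e$, take the boundary $\Sigma_e$ of an oriented $m$-simplex. Fix an oriented triangulated $m$-sphere with $3^dg_0$ marked facets, no two of which share a vertex or are joined by an edge. For each $v$, take a copy of this sphere and remove one marked open facet for each $e$ with $a_{ev}\ne0$. Call the result $F_v$. Identify the boundary of each removed facet with the corresponding $\Sigma_e$, choosing orientations so that
$$\partial[F_v]=\sum_ea_{ev}[\Sigma_e].$$
This gives a pure simplicial complex $\mathcal Y$, because every simplex of $F_v$ outside its boundary has a vertex belonging only to $F_v$.

Since $m\ge2$, each $F_v$ is a connected manifold. Each of its interior $(m-1)$-faces lies in exactly two facets of $\mathcal Y$. Every $m$-cycle is therefore of the form $\sum_vx_v[F_v]$. Such a chain is a cycle exactly when $x$ solves the equations.

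**Placing it in $\mathbb R^d$.** For every site $s\in\mathbb Z^d$, choose a large constant number of points in $s+(0,1)^d$, periodically and generically. Then any at most $d+1$ of these points from a common block of $10^d$ sites are affinely independent. Let $\mathcal T$ be the periodic family of $m$-simplices spanned by points from a common block of $3^d$ sites.

Two members of $\mathcal T$ that meet have all their vertices in a block of $5^d$ sites. If they have at most $d+1$ vertices in total, they meet in a common face. Otherwise their affine hulls together span $\mathbb R^d$, and so they meet in dimension at most $2m-d\le m-2$.

Send the vertices of $\mathcal Y$ to distinct chosen points at their own sites, and extend linearly. Let $X$ be the image. The map is injective outside the preimage of a subpolyhedron of dimension at most $m-2$, and this preimage also has dimension at most $m-2$. It is thus a relative homeomorphism of polyhedral pairs. Passing to homology relative to a subpolyhedron of dimension at most $m-2$ does not change $H_m$. Hence $H_m(X)\cong H_m(\mathcal Y)$.

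**Gates.** In the relative interior of each $\sigma\in\mathcal T$, choose periodically a small $m$-simplex disjoint from all other members of $\mathcal T$. Designate one facet of each $F_v$. To switch off $v$, remove the interior of the small simplex in that facet. The resulting set $X_\omega$ is a union of polytopes from a fixed periodic family.

The space $X$ is obtained from $X_\omega$ by attaching $m$-cells, whose number $n_g$ is the number of gates. So homology below degree $m-1$ is independent of $\omega$, homology above degree $m$ vanishes, and there is an exact sequence
$$0\to H_m(X_\omega)\to H_m(X)\to\mathbb F^{n_g}\to H_{m-1}(X_\omega)\to H_{m-1}(X)\to0.$$
The map to $\mathbb F^{n_g}$ reads off the switched-off coordinates. Consequently $\beta_m(X_\omega)=\dim(\omega)$, and $\beta_{m-1}(X_\omega)-\dim(\omega)$ is independent of $\omega$.

**The boundary.** Apply Lemma C.1 to get $K_\omega$, and rescale by $\tau/c_0$. This gives (a) and (c). For $1\le k\le d-2$, the Mayer–Vietoris sequence in $S^d$ and Alexander duality give
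$$\beta_k(\partial K_\omega)=\beta_k(X_\omega)+\beta_{d-1-k}(X_\omega).$$
Since $k\in\{m-1,m\}$, (b) holds with $\nu\in\{1,2\}$. ∎

### C.2 Persistent Betti Numbers in Dimension Three

*Proof of Proposition C.1 for Theorem 2.* Here the coefficients become linking numbers. Inside each unit cube $s+(0,1)^3$, place $g_0$ disjoint flat triangles, periodically. Their boundaries are the *equation curves*.

For every site, every index in $[g_0]$ and every possible column of coefficients, choose a closed polygon in the surrounding $3^3$ block. Let it cross once, with the prescribed sign, each triangle with a nonzero coefficient, and miss all other triangles. A periodic generic choice makes all curves simple and disjoint. Each variable $v$ now has a curve whose linking number with the curve of equation $e$ is $a_{ev}$.

Let $\mathcal B$ be the box $[0,\Lambda+2]^3$ minus thin, periodically chosen, open regular neighborhoods of all equation curves. Take these neighborhoods disjoint from the variable curves. By Alexander duality, a 1-cycle bounds in $\mathcal B$ exactly when its linking numbers with the equation curves vanish in $\mathbb F$. Choose a constant $\delta>0$ such that $\mathcal B$ is at distance at least $3\delta$ from these curves.

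Let $X_\omega$ consist of the variable curves, with a fixed open arc removed from each switched-off curve, together with isolated points that are $\delta$-dense in $\mathcal B$. We choose the arcs and points periodically. Apply Lemma C.1 so that $K_\omega$ is within $\delta/4$ of $X_\omega$ and each isolated point is within $\delta/4$ of $\partial K_\omega$. We may take $c_0\le\delta/4$. Put $A=2\delta/c_0$ and work in units in which $\tau=c_0$. Properties (a) and (c) follow.

Let $\mathcal U$ be the union of the balls of radius $A\tau=2\delta$ around $S$. By Lemma 1, $S$ is within Hausdorff distance $\delta/4$ of $\partial K_\omega$. Hence $\mathcal U$ contains $\mathcal B\cup K_\omega$ and misses all equation curves.

The map $H_1(\partial K_\omega)\to H_1(K_\omega)$ is onto, by Mayer–Vietoris. The retraction in Lemma 1 and the naturality of the nerve theorem therefore show that $b$ is the rank of $H_1(X_\omega)\to H_1(\mathcal U)$. The kernel of this map consists of the combinations of intact curves whose linking numbers all vanish. This is the solution space of the system. So $b$ is the number of intact curves minus $\dim(\omega)$, which proves (b). ∎

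## D The Lower Bound Proofs

**The term $T$.** Fix a region with reach at least $\tau$ whose target Betti number is at least one. For Theorem 1, use a ball if $k\in\{0,d-1\}$, and a tube around a round $k$-sphere otherwise. For Theorem 2, apply Section C.2 to the single equation $x=0$. Enlarging $L$ if needed, the region fits in a cell of side $L\tau$ with the margin of Proposition C.1(a). Copies in disjoint cells have reach at least $\tau$, and their contributions add.

The unit cube contains $V'\ge V/(2L)^d$ such cells. Each is covered by $L'=(2L\sqrt d)^d$ balls of radius $\tau$. Put $p=N/(4L'V')\le1/4$ and $\gamma=24L'\varepsilon\le1$. Fill the cells independently, with probability $p$ under one hypothesis and $(1+\gamma)p$ under the other.

The expected counts differ by $6\varepsilon N$. If $\varepsilon\ge CN^{-1/2}$, each count is within $\varepsilon N$ of its mean with probability at least $0.95$. On this event Assumption 3 holds, and an accurate estimate identifies the hypothesis. A learner thus gives a test with success probability above $0.6$.

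Each newly inspected cell contributes at most $2\gamma^2p$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality show that $\Omega(1/(\gamma^2p))=\Omega(V/(N\varepsilon^2))$ queries are needed. For smaller $\varepsilon$, monotonicity gives $\Omega(V)$. This proves the bound $\Omega(T)$ and completes Theorem 1(a). ∎

**The term $Z$.** For a small constant $c$, let
$$\Lambda=\big\lfloor cZ^{1/d}/\eta(Z^{1/d})\big\rfloor,\qquad n_c=\big\lfloor N/(L'\Lambda^d)\big\rfloor.$$
Then $n_c\ge1$, and $\Lambda$ is large enough for Proposition B.1 by the choice of $N_0$ and $\varepsilon_0$. Draw the system and $\omega$ from that proposition. Place $n_c$ identical copies of $K_\omega$ in disjoint cubes of side $L\Lambda\tau$. They fit because $N\le V$, and their union satisfies Assumptions 1–3.

The target equals $n_c(b_0+\nu D_\theta)$. Its two possible values are known from the system, and they differ by at least
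$$\frac{n_c\Lambda^{d-1}}{\eta(\Lambda)}\ge\frac{N}{2L'\Lambda\,\eta(\Lambda)}>2\varepsilon N.$$
A learner therefore finds $\theta$ with probability at least $2/3$. Each of its queries can be answered by reading $O(1)$ bits of $\omega$. By Proposition B.1(b), it needs
$$\Omega\big(\Lambda^d/\eta(\Lambda)\big)=\Omega\big(Z/\eta(Z^{1/d})^{d+1}\big)$$
queries. This is $\Omega(Z)$ in positive characteristic and $\Omega(Ze^{-C\sqrt{\log Z}})$ in characteristic zero. Together with the bound $\Omega(T)$, it completes Theorems 1 and 2. ∎

**Proof of Proposition 1.** Run a chain (B.1) along a path through all sites of $[\Lambda]^d$, and equate its second output to zero. We may assume that $g_0$ accommodates this system. Then $\dim(\omega)=1-\bigoplus_j\omega_j$.

Choose $\Lambda^d\asymp\min\{N,1/\varepsilon\}$ small enough that $n_c$, defined as above, exceeds $2\varepsilon N$. Place $n_c$ copies with independent strings, each uniform subject to having parity $\theta$. An accurate estimate again determines $\theta$.

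By Proposition C.1(c), each copy has $t\ge c\Lambda^d$ bits whose regions of influence are disjoint and have volume $O(1/V)$. Unless the sample hits all $t$ regions of some copy, the distribution of its labels does not depend on $\theta$. With $n$ samples, that event has probability at most $n_c(Cn/V)^t$, and this must be at least $1/3$. Hence $n\ge cV(3N)^{-1/t}\ge cVN^{-C\varepsilon}$. ∎
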